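# A Case-Free Proof of the Bounds for Treatment Effects under Anticipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong (2021) bounds the average treatment effect on the treated in a difference-in-differences model where some treated units react before the policy starts. The original proof works through the signs of the treatment and anticipatory effects. I give a proof with no cases: the product of the signed distances from the treatment effect to the two endpoints factors in one line, and the assumptions fix its sign. The same identity gives a necessary and sufficient condition for the bounds. I also give a short, self-contained proof that Gong's confidence set has uniform coverage. That proof allows the endpoint estimators to have any correlation and to come in either order.

## 1 Introduction

This paper simplifies the proof of the main theorem of Gong (2021), which concerns difference-in-differences (DID) designs with anticipation. When units respond to a policy before it starts, the DID estimand $m$ differs from the treatment effect $\mu$. Gong assumes that the share $\lambda$ of anticipators among the treated is at most $\pi<1$, and that their mean response $\tau$ satisfies $|\tau|\le|\mu|$. His Theorem 1 places $\mu$ between $m$ and $m/(1-s\pi)$, where $s=\operatorname{sgn}(\tau\mu)$.

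Which endpoint is the lower one depends on the signs of both effects. The original proof therefore derives upper and lower bounds for one of four sign configurations and leaves the other three to analogous arguments.

The endpoints need not be ordered at all. A number $x$ lies between $u$ and $v$ exactly when $(x-u)(x-v)\le0$. In this model that product is a positive multiple of
$$\lambda|\tau|\,\bigl(\lambda|\tau|-\pi|\mu|\bigr),$$
which is nonpositive by assumption. The complete proof takes two displayed formulas, starting from the potential outcomes, and uses no earlier result.

Ordering can also be avoided in inference. Gong's confidence set turns out to be symmetric in the two endpoint estimators, and its coverage follows from a tangent-line inequality for the normal distribution function. This second argument plays no part in the proof of the main theorem.

This paper is closest to Gong (2021), from whom the model, the bounds, the bias formula $m=\mu-\lambda\tau$ and the confidence set are taken. Malani and Reif (2015) earlier studied anticipation in a parametric model. Two recent papers obtain related bounds in settings that also allow parallel trends to fail. Ban, Kédagni, Chen and Denteh (2026) bound the average anticipation effect by a fraction of $|\mu|$, note that Gong's assumptions imply theirs, and solve the resulting inequality for each sign of $\mu$. Fenaroli (2026) assumes that the average anticipation effect is a multiple of $\mu$, with the multiplier in a known interval. Section 5 compares these routes with mine.

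The inference argument is related to Imbens and Manski (2004) and Stoye (2009, 2020). Stoye (2009) proves validity of the Imbens–Manski interval under a superefficiency condition on the estimated width, which holds when the estimators are ordered by construction. Gong's coverage proof appeals to these results, while the proof here needs neither the results nor the condition.

Section 2 sets out the model, Section 3 states the bounds, and Section 4 treats inference. Section 5 compares the proofs and Section 6 concludes. All proofs are in the appendix.

## 2 Setup and Assumptions

There are two periods, $t\in\{0,1\}$, and I omit the unit index. The observed indicator $D\in\{0,1\}$ records treatment in period 1, with $0<\mathbb P[D=1]<1$. The unobserved indicator $A\in\{0,1\}$ records anticipation.

The potential outcomes in period 1 are $Y_1(0)$ and $Y_1(1)$. In period 0 they are $Y_0(0)$ without future treatment, and $Y_0(a,1)$ with future treatment and anticipation status $a$. The observed outcomes are
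$$Y_1=Y_1(D),\qquad Y_0=(1-D)\,Y_0(0)+D\,Y_0(A,1).$$
Fix a measurable real function $g$ whose value at each potential outcome is integrable. The assumptions in this section and the next are Gong's, with his numbering.

**Assumption 2.1 (Sampling).** The vector of potential outcomes, $D$ and $A$ is i.i.d. across the $n$ units.

**Assumption 2.2.** $Y_0(0,1)=Y_0(0)$.

**Assumption 2.3 (Parallel Trends).** $\mathbb E[g(Y_1(0))-g(Y_0(0))\mid D=d]$ is the same for $d=0$ and $d=1$.

The treatment effect, the anticipatory effect, the share of anticipators and the DID estimand are
$$
\begin{aligned}
\mu&=\mathbb E[g(Y_1(1))-g(Y_1(0))\mid D=1],\\
\tau&=\mathbb E[g(Y_0(1,1))-g(Y_0(0,1))\mid D=1,A=1],\\
\lambda&=\mathbb P[A=1\mid D=1],\\
m&=\mathbb E[g(Y_1)-g(Y_0)\mid D=1]-\mathbb E[g(Y_1)-g(Y_0)\mid D=0].
\end{aligned}
$$
Gong writes $\mu_g$, $\tau_g$ and $m_g$. If $\lambda=0$, the value of $\tau$ is a matter of convention, and any value allowed by Assumption 3.2 below may be used.

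## 3 Upper and Lower Bounds for Treatment Effects

### 3.1 Main Results

Fix $\pi\in(0,1)$. Two restrictions limit how many units anticipate and how strongly they respond.

**Assumption 3.1.** $\lambda\le\pi$.

**Assumption 3.2.** $|\tau|\le|\mu|$.

**Theorem 1 (Gong, 2021, Theorem 1).** *Let Assumptions 2.1–2.3 and 3.1–3.2 hold, and put $s=\operatorname{sgn}(\tau\mu)$. Then*
$$\mu\in m\left[\min\left\{1,\frac1{1-s\pi}\right\},\ \max\left\{1,\frac1{1-s\pi}\right\}\right].\tag{1}$$

Here $m[u,v]$ means $\{mx:u\le x\le v\}$. Thus (1) says that $\mu$ lies in the closed interval with endpoints $m$ and $m/(1-s\pi)$. The proof uses only two properties of $s$, namely $s\tau\mu=|\tau||\mu|$ and $|s|\le1$. It therefore covers zero effects, whether $\operatorname{sgn}(0)$ is read as $0$, $1$ or $-1$.

### 3.2 Necessity and Sharpness

Because the proof rests on an identity, it can also be read backwards.

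**Corollary 1.** *Under Assumptions 2.1–2.3 alone, (1) holds if and only if $\lambda|\tau|\le\pi|\mu|$.*

This condition is the two-period version of Assumption 4.2 of Ban et al. (2026), with their constant $c$ equal to $\pi$.

The interval cannot be shortened in general. Ban et al. (2026) and Fenaroli (2026) establish sharpness in their models, and the corresponding statement here is as follows.

**Proposition 1.** *Let $g$ be the identity and let outcomes range over $\mathbb R$. Fix $s\in\{-1,1\}$ and a distribution of $(Y_0,Y_1,D)$ with integrable outcomes and $0<\mathbb P[D=1]<1$. Every $x$ between $m$ and $m/(1-s\pi)$ is the value of $\mu$ in some model that generates this distribution, satisfies Assumptions 2.1–2.3 and 3.1–3.2, and has $s\tau\mu\ge0$.*

## 4 Estimation and Inference

Let $\mathbf P$ be a family of distributions, under each of which $\mu$ lies between two numbers $\theta_1$ and $\theta_2$. Let $\hat\theta_1$ and $\hat\theta_2$ be their estimators. Neither pair has to be in increasing order. For a maintained sign $s$, one may therefore take $\theta_1=m$ and $\theta_2=m/(1-s\pi)$ without knowing the sign of $m$.

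**Assumption 4.1.** Uniformly over $\mathbf P$,
$$\sqrt n\,(\hat\theta_1-\theta_1,\ \hat\theta_2-\theta_2)\xrightarrow{d}\mathcal N(0,\Sigma),$$
and the diagonal entries $\sigma_1^2,\sigma_2^2$ of $\Sigma$ have uniformly consistent estimators $\hat\sigma_1^2,\hat\sigma_2^2$.

**Assumption 4.2.** The variances $\sigma_1^2,\sigma_2^2$ are bounded away from zero and infinity over $\mathbf P$.

Uniformity is used in its usual sequential form. Along any sequence of distributions in $\mathbf P$ with $n\to\infty$ and $\Sigma\to\Sigma_*$, the displayed vector converges in distribution to $\mathcal N(0,\Sigma_*)$, and $\hat\sigma_j^2-\sigma_j^2\to0$ in probability. These are Gong's assumptions without his bound on the width and without his estimator of the correlation.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Put $\hat\sigma=\max\{\hat\sigma_1,\hat\sigma_2\}$ and $h=\hat\sigma/\sqrt n$. Gong's confidence set at level $\alpha$ is
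$$CS_\alpha=[\hat\theta_1-C_nh,\ \hat\theta_2+C_nh],\qquad\text{where}\quad \Phi\Bigl(C_n+\frac{\hat\theta_2-\hat\theta_1}{h}\Bigr)-\Phi(-C_n)=\alpha.\tag{2}$$
The left side of the equation increases continuously and strictly from $-1$ to $1$ in $C_n$, so there is exactly one solution. The event $\hat\sigma=0$ has uniformly vanishing probability, and the set may be defined arbitrarily there.

**Theorem 2.** *Under Assumptions 4.1 and 4.2, for every $\alpha\in[1/2,1)$,*
$$\liminf_{n\to\infty}\ \inf_{\mathrm P\in\mathbf P}\ \mathbb P[\mu\in CS_\alpha]\ge\alpha.$$

Taking $\theta_1$ and $\theta_2$ to be the lower and upper bounds gives the coverage claim in Theorem 2 of Gong (2021). The result concerns (2) as written, with a common standard error and with $\hat\theta_2-\hat\theta_1$ allowed to be negative. I make no claim about the Imbens–Manski interval with separate standard errors.

**Remark 1.** Gong does not specify a range for $\alpha$, but the claim fails for $\alpha<1/2$. Fix a distribution with $\mu=\theta_1<\theta_2$ and $\sigma_1<\sigma_2$. This occurs in the model of Section 2 when $\pi$ is known, $\lambda=\pi$ and $\tau=-\mu<0$, with $\theta_1=m/(1+\pi)$ and $\theta_2=m$. Then $C_n\to\Phi^{-1}(\alpha)<0$ in probability, and coverage tends to $\Phi\bigl(\Phi^{-1}(\alpha)\,\sigma_2/\sigma_1\bigr)<\alpha$.

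## 5 Discussion

Every route to Theorem 1 that I know begins with the bias formula $m=\mu-\lambda\tau$. The table shows what each requires after that. Ban et al. and Fenaroli pursue different results, so their rows describe the methods of their main texts as I have specialized them to this model.

| Route | Remaining steps | Cases |
|---|---|---|
| Gong (2021) | Bound $\tau$ in terms of $m$, then bound $\mu$ above and below | Four sign configurations of $(\tau,\mu)$ |
| Absolute values, following Ban et al. (2026, Section 4) | Solve $\lvert\mu-m\rvert\le\pi\lvert\mu\rvert$, then use $s$ to select one side of $m$ | The sign of $\mu$, then the sign $s$ |
| A multiplier, following Fenaroli (2026, Assumption 4) | Construct $k$ with $\lambda\tau=k\mu$, place it between $0$ and $s\pi$, solve for $\mu$, and use monotonicity of $1/(1-k)$ | $\mu\neq0$ and $\mu=0$ |
| This paper | Factor one product, as in (3) below | None |

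All four routes are elementary, and the multiplier route is already short. The factorization removes its auxiliary parameter, its division by $\mu$, its exceptional case and its monotonicity step. It also yields the converse in Corollary 1 with no further computation.

For Theorem 2, the original proof treats proportional bounds. It cites Imbens and Manski (2004) and Stoye (2009) for one sign of $m$ and adds a separate normal approximation for the other. The proof below handles both signs at once, and its only outside tools are standard facts about weak convergence.

## 6 Conclusion

Gong's bounds say that the treatment effect lies between two numbers, and one factorization proves this without deciding which number is larger. The factorization also shows that the bounds hold exactly when the average pre-treatment distortion is at most $\pi|\mu|$ in magnitude. The accompanying confidence set likewise needs no ordering of its endpoints, and it is uniformly valid at every level of at least one half.

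## A Appendix

**Proof of Theorem 1.** By Assumption 2.2, every unit satisfies
$$
\begin{aligned}
g(Y_1)-g(Y_0)={}&\bigl[g(Y_1(0))-g(Y_0(0))\bigr]+D\bigl[g(Y_1(1))-g(Y_1(0))\bigr]\\
&-DA\bigl[g(Y_0(1,1))-g(Y_0(0,1))\bigr].
\end{aligned}
$$
Subtract the mean given $D=0$ from the mean given $D=1$. The first bracket drops out by Assumption 2.3, leaving $m=\mu-\lambda\tau$. Since $s\tau\mu=|\tau||\mu|$,
$$(1-s\pi)\,(\mu-m)\Bigl(\mu-\frac{m}{1-s\pi}\Bigr)=\lambda\tau\,(\lambda\tau-s\pi\mu)=\lambda|\tau|\,\bigl(\lambda|\tau|-\pi|\mu|\bigr).\tag{3}$$
The right side is nonpositive by Assumptions 3.1 and 3.2, and $1-s\pi>0$. Hence $\mu$ lies between $m$ and $m/(1-s\pi)$. ∎

**Proof of Corollary 1.** Identity (3) does not use Assumptions 3.1 and 3.2, and (1) holds exactly when its right side is nonpositive. For $u,v\ge0$, the inequality $u(u-v)\le0$ is equivalent to $u\le v$. ∎

**Proof of Proposition 1.** By continuity, $x=m/(1-sq)$ for some $q\in[0,\pi]$. Put $r=sqx/\pi$. Let $A$ be independent of the observed variables with $\mathbb P[A=1]=\pi$, and define
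$$
\begin{aligned}
Y_0(0)=Y_0(0,1)&=Y_0-DAr, & Y_0(1,1)&=Y_0(0)+r,\\
Y_1(0)&=Y_1-Dx, & Y_1(1)&=Y_1(0)+x.
\end{aligned}
$$
Draw units i.i.d. from this law. It reproduces the observed distribution, and it has $\mu=x$, $\tau=r$ and $\lambda=\pi$. Also $|r|\le|x|$ and $srx\ge0$. The mean untreated trends of the two groups differ by $m-x+\pi r=m-(1-sq)x=0$. ∎

The proof of Theorem 2 rests on one lemma. Enclosing a convex set in a tangent half-plane is a standard device for Gaussian probabilities. The last convexity step in the lemma says that the endpoints are least favorable, as in Imbens and Manski (2004). The passage to subsequences is also standard; see Andrews, Cheng and Guggenberger (2020).

**Lemma 1.** *Let $(X,Z)$ be jointly normal with mean zero and variances in $(0,1]$. For $a,b\in[0,\infty]$ and $\alpha\in[1/2,1)$,*
$$\mathbb P\bigl[\,|\Phi(a+X)-\Phi(b+Z)|\ge\alpha\,\bigr]\le1-\alpha.$$

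**Proof.** Put $\beta=1-\alpha\le1/2$. If $b=\infty$, the event implies $X\le\Phi^{-1}(\beta)$. This has probability at most $\beta$, because $\Phi^{-1}(\beta)\le0$ and $X$ has variance in $(0,1]$. The case $a=\infty$ is symmetric.

For finite $a$ and $b$, choose $c$ with
$$\Phi(-c)+\Phi(-c-a-b)=\beta.$$
Then $\Phi(-c)<1/2$, so $c>0$. The event $E=\{\Phi(a+X)-\Phi(b+Z)\le-\alpha\}$ can be written as
$$\Phi(a+X)+\Phi(-b-Z)\le\beta.$$
On $E$ both arguments lie in $(-\infty,0]$, where $\Phi$ is convex. Bounding the two terms below by the tangent lines at $-c$ and $-c-a-b$, respectively, gives
$$\phi(c)\,(X+a+c)+\phi(c+a+b)\,(-Z+a+c)\le0.$$
Thus $E$ implies $W\le-c-a$, where $W$ is a convex combination of $X$ and $-Z$ with nonrandom weights. Whatever the correlation, $W$ is centered normal with standard deviation at most one. Since $c+a>0$, it follows that $\mathbb P[E]\le\Phi(-c-a)$.

Exchanging $(a,X)$ with $(b,Z)$ bounds the other tail by $\Phi(-c-b)$. Finally, convexity on $(-\infty,0]$ gives
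$$\Phi(-c-a)+\Phi(-c-b)\le\Phi(-c)+\Phi(-c-a-b)=\beta.\qquad ∎$$

**Proof of Theorem 2.** The function
$$T(x)=\Phi\Bigl(\frac{x-\hat\theta_1}{h}\Bigr)+\Phi\Bigl(\frac{x-\hat\theta_2}{h}\Bigr)-1$$
is strictly increasing. By (2), it equals $-\alpha$ at $\hat\theta_1-C_nh$ and $\alpha$ at $\hat\theta_2+C_nh$. Hence $CS_\alpha=\{x:|T(x)|\le\alpha\}$. This set is unchanged when the labels 1 and 2 are exchanged, so under each distribution I may assume $\theta_1\le\mu\le\theta_2$.

Let $\sigma=\max\{\sigma_1,\sigma_2\}$ and
$$(a_n,b_n,X_n,Z_n)=\frac{\sqrt n}{\sigma}\bigl(\mu-\theta_1,\ \theta_2-\mu,\ \theta_1-\hat\theta_1,\ \hat\theta_2-\theta_2\bigr).$$
Then
$$T(\mu)=\Phi\Bigl(\frac{\sigma}{\hat\sigma}(a_n+X_n)\Bigr)-\Phi\Bigl(\frac{\sigma}{\hat\sigma}(b_n+Z_n)\Bigr).$$

Take a sequence of sample sizes and distributions along which coverage tends to the limit inferior in the theorem. By Assumption 4.2, there is a subsequence along which $\Sigma$ converges and the nonrandom numbers $a_n,b_n$ converge to some $a,b\in[0,\infty]$. Along it, $\sigma/\hat\sigma\to1$ in probability, and $(X_n,Z_n)$ converges in distribution to a pair $(X,Z)$ as in Lemma 1. Since $\Phi$ is continuous on the extended real line,
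$$T(\mu)\xrightarrow{d}\Phi(a+X)-\Phi(b+Z).$$
The portmanteau theorem for the closed set $\{t:|t|\ge\alpha\}$, followed by Lemma 1, gives along this subsequence
$$\limsup\mathbb P[\mu\notin CS_\alpha]\le\mathbb P\bigl[\,|\Phi(a+X)-\Phi(b+Z)|\ge\alpha\,\bigr]\le1-\alpha.\qquad ∎$$
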